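# Counting Rank Changes of Structural Similarities in Finite MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how the structural similarity of Wang, Dong and Shao depends on its two parameters. We consider Markov decision processes (MDPs) with $n$ states, at most $L$ actions per state and at most $K$ successors per action. For fixed $K\ge 3$, we prove that the most similar pair of states changes $(L+1)^{\Theta(n^2)}$ times in the worst case as either parameter crosses any fixed interval. The count is already $2^{\Theta(n^2)}$ with one action, two successors and no rewards, whereas for SimRank it is polynomial. We also construct a single MDP on which one parameter has, for distance comparisons, the same VC dimension up to a constant factor as the class of all metrics on the states. The distance gaps in these examples are exponentially small, which is unavoidable for most of the changes.

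## 1 Introduction

A similarity measure on a Markov decision process (MDP) tells an agent which states may be treated alike. [Wang *et al.*, 2019] introduced such a measure by combining the recursion of SimRank [Jeh and Widom, 2002] with the Hausdorff distance and the earth mover's distance (EMD). It has two parameters in $(0,1)$. The first, $C_{\mathrm A}$, plays the role of the discount factor. The second, $C_{\mathrm S}$, keeps distinct states at a positive distance and is left to the user.

In this paper, we ask how often the *ranking* of the state pairs can change as the parameters vary. The ranking is what matters in tasks such as

- Similarity search, proposed as future work by [Wang *et al.*, 2019], which asks for the most similar pair; and
- Parameter tuning from examples of the form "$v$ is closer to $u$ than to $u'$".

The closest earlier study is the experiment in Sec. 5.3 of [Wang *et al.*, 2019]. It sweeps each parameter in steps of 0.01 and finds a monotone trend in the mean distance. A footnote of that paper further suggests taking $C_{\mathrm S}$ so close to 1 that it can be ignored. One might hope to turn these observations into a stability guarantee for the ranking. For SimRank a modest guarantee does exist, since its ranking changes only polynomially often (Sec. 5.3). We determine, up to a constant factor in the exponent, the best such guarantee for the structural similarity when actions have boundedly many successors.

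The difference from SimRank comes from the EMD. Suppose that $u$ moves to $u'$ or $u''$ by a fair coin, while $v$ moves by a fair coin either to $v'$ or to a state unrelated to $u$. The optimal transport pairs $v'$ with whichever of $u'$ and $u''$ is more similar to it, so it computes a maximum. If $v$ moves to $v'$ with certainty, the transport computes an average. One state can therefore hold a program of maxima and averages while the other acts as its clock. When the two run on cycles of different lengths, $O(n)$ states repeat the program $\Omega(n^2)$ times, and each repetition multiplies the number of rank changes.

Our contributions are as follows. Below, $n$ bounds the number of states, $L$ the actions per state and $K$ the successors per action.

1. We construct reward-free MDPs with $K=3$ whose most similar pair reports the parity of the integer nearest to $R\,C_{\mathrm S}C_{\mathrm A}$, where $R=(L+1)^{\Omega(n^2)}$. This holds whenever that integer is within $1/3$ and $C_{\mathrm S}C_{\mathrm A}$ is at most a prescribed constant less than 1. For $L=1$, two successors suffice (Secs. 4.1–4.3).
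2. We prove an upper bound on the number of rank changes, for arbitrary rewards, that is $(L+1)^{O(n^2)}$ for fixed $K$ (Sec. 4.4).
3. We show that the VC dimension of tuning $C_{\mathrm S}$ is $\Theta(n^2)$ on the worst single MDP. Across MDPs it is $\Theta(n^2\log(L+1))$ for fixed $K\ge3$ (Sec. 5.2).
4. We show that the effect disappears in deterministic reward-free MDPs, and that few reversals of a comparison can have a large margin (Sec. 5.3).

## 2 Related Work

### 2.1 Similarity Measures in MDPs

[Ferns *et al.*, 2004] defined bisimulation metrics for MDPs, and [Taylor *et al.*, 2008] allowed different actions to be matched. Apart from the treatment of absorbing states, the latter metric is the case $C_{\mathrm S}=1$ of the measure studied here. Both metrics vanish identically on our examples. [Ashcraft *et al.*, 2022] applied the structural similarity to transfer learning with $(C_{\mathrm S},C_{\mathrm A})=(0.9995,0.5)$, far from the original choice $(0.95,0.95)$. [Chen *et al.*, 2012] described bisimilarity distances through couplings, a view that our upper bound uses. [Moulos, 2021] and [Calo *et al.*, 2024] related such recursions to optimal transport between Markov chains. [Suilen and Pérez, 2026] proved that the threshold problem for discounted bisimulation metrics is P-complete. These works do not count rank changes, and we know of no earlier bound on that count for the structural similarity.

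### 2.2 Parametric Problems

[Bressan and Peserico, 2010] showed that the top $k$ nodes under PageRank can take all $k!$ orders within a tiny interval of damping factors. Their question is the closest to ours. PageRank scores are rational functions of low degree, however, so the number of changes is polynomial in the size of the graph. [Smallwood, 1966] studied how optimal policies vary with the discount factor. [Murty, 1980] and [Carstensen, 1983] gave parametric linear programs and network problems with exponentially many breakpoints. In our one-action examples the exponent is *quadratic* in the number of states and transitions.

Two ingredients of our construction are known. Composing tent maps to create many oscillations is the method of [Telgarsky, 2016]. Obtaining a quadratic delay from two cycles of consecutive lengths goes back to [Wielandt, 1950]; see [Akelbek and Kirkland, 2009] for the meeting time of two walks.

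### 2.3 Parameter Tuning

[Goldberg and Jerrum, 1995] bounded VC dimensions by counting sign patterns of polynomials, and [Balcan *et al.*, 2021] developed related bounds for algorithm parameters. [Bartlett *et al.*, 1998] proved lower bounds by extracting the digits of a parameter. We use both techniques. [Alon *et al.*, 2024] showed that learning an arbitrary distance on $n$ points from comparisons takes $\Theta(n^2)$ examples at constant error. We obtain the same order for a family with one parameter.

## 3 Structural Similarities on MDP Graphs

Let $V$ be the set of states and $N_u$ the set of actions at $u\in V$. An action $\alpha$ has a distribution $p_\alpha$ over $V$ and an expected reward $r_\alpha\in[0,1]$. Its *successors* are the states in the support of $p_\alpha$. An *$(n,L,K)$-MDP* has at most $n$ states, at most $L$ actions per state and at most $K$ successors per action.

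We recall the distance $\delta_{\mathrm S}$ of [Wang *et al.*, 2019]; the similarity is $1-\delta_{\mathrm S}$. Always $\delta_{\mathrm S}(u,u)=0$. A state without actions is *absorbing*. Its distance to a non-absorbing state is 1, and its distance to another absorbing state is a given constant in $[0,1]$. All other pairs satisfy

$$
\begin{aligned}
\delta_{\mathrm S}(u,v)&=1-C_{\mathrm S}+C_{\mathrm S}\max\Big\{\max_{\alpha\in N_u}\min_{\beta\in N_v}\delta_{\mathrm A}(\alpha,\beta),\ \max_{\beta\in N_v}\min_{\alpha\in N_u}\delta_{\mathrm A}(\alpha,\beta)\Big\},\\
\delta_{\mathrm A}(\alpha,\beta)&=(1-C_{\mathrm A})\,|r_\alpha-r_\beta|+C_{\mathrm A}\min_{F}\sum_{u',v'}F(u',v')\,\delta_{\mathrm S}(u',v'),
\end{aligned}\tag{1}
$$

where $F$ ranges over the couplings of $p_\alpha$ and $p_\beta$. Throughout, $\gamma=C_{\mathrm S}C_{\mathrm A}$. The recursion is a $\gamma$-contraction in the maximum norm. Its solution is therefore unique and continuous in the parameters.

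The *ranking* orders the unordered pairs of distinct states by $\delta_{\mathrm S}$, with ties allowed. A *most similar pair* has minimum distance. We say that the ranking, or the set of most similar pairs, *changes $k$ times* along a segment of parameters if there are $k+1$ successive points such that it differs between every two consecutive ones.

An MDP is *reward-free* if all rewards are 0 and no state is absorbing. A *trap* is a state whose only action returns to it with certainty. Traps are thus not absorbing.

In a reward-free MDP, let $s:V\times V\to[0,1]$ be the unique solution of $s(u,u)=1$ and, for $u\ne v$,

$$
\begin{aligned}
s(u,v)&=\gamma\min\Big\{\min_{\alpha\in N_u}\max_{\beta\in N_v}\omega(\alpha,\beta),\ \min_{\beta\in N_v}\max_{\alpha\in N_u}\omega(\alpha,\beta)\Big\},\\
\omega(\alpha,\beta)&=\max_F\sum_{u',v'}F(u',v')\,s(u',v').
\end{aligned}\tag{2}
$$

**Lemma 1 (Normal Form)** *In a reward-free MDP, $\delta_{\mathrm S}=\frac{1-C_{\mathrm S}}{1-\gamma}(1-s)$. Moreover, the following hold for $u\neq v$.*

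*(a) If $v$ has a single action $\beta$, then $s(u,v)=\gamma\min_{\alpha\in N_u}\omega(\alpha,\beta)$.*

*(b) If no state is reachable from both $u$ and $v$ in the same number of steps, then $s(u,v)=0$.*

*(c) If some action of $u$ is at total variation distance at least $\eta$ from every action of $v$, then $s(u,v)\le\gamma\,(1-\eta(1-\gamma))$.*

*Proof.* Put $\Delta=(1-C_{\mathrm S})/(1-\gamma)$ and substitute $\Delta(1-s)$ into the right-hand side of Eq. 1. This gives $\delta_{\mathrm A}=C_{\mathrm A}\Delta(1-\omega)$. The first line then evaluates to $\Delta(1-\gamma)+\Delta(\gamma-s(u,v))=\Delta(1-s(u,v))$, as required.

Part (a) is immediate from Eq. 2. The set of pairs in (b) is closed under passing to successors. The maximum of $s$ on it is thus at most $\gamma$ times itself, and so it is 0. In (c), every coupling of the given action with an action of $v$ puts mass at least $\eta$ on pairs of distinct states, where $s\le\gamma$. □

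By Lemma 1, more similar pairs are exactly those with larger $s$, and the ranking depends only on $\gamma$.

## 4 The Rank Changes

Let $\tau(\xi)$ be the distance from a real number $\xi$ to the nearest even integer. Since $\tau(\xi)$ differs from $\xi$ or $-\xi$ by an even integer,

$$
\tau(k\,\tau(\xi))=\tau(k\xi)\qquad\text{for every integer }k.\tag{3}
$$

Our goal is to make a difference of two similarities follow the sign of $\frac12-\tau(R\gamma)$ for a very large $R$.

### 4.1 The Folding Program

Fix a power of two $m\ge1$ and a multiple $\lambda\in(0,1]$ of $1/m$. Let $\varepsilon=1/(2m^2)$ if $m\ge2$, and $\varepsilon=1$ if $m=1$. Algorithm 1 acts on ten real registers $a,x,b,a',x',b',e,o,y,z$. We write $w\oplus w'=(w+w')/2$ and, for $\xi\in[0,1]$,

$$
\varphi_\xi=\tfrac{(1-\xi)^2}{2}\,a+\xi\,x+\tfrac{1-\xi^2}{2}\,b .
$$

Assignments on one line are simultaneous. Every linear expression is a convex combination of registers and the constant 0.

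---
**Algorithm 1** One round of folding

**Parameter:** $m$ and $\lambda$. If $m=1$, Lines 7 and 8 do nothing.

1. do nothing
2. $x'\leftarrow z\oplus0$
3. $b'\leftarrow z\oplus0$
4. $a'\leftarrow z\oplus0$
5. $(a',x')\leftarrow(a'\oplus b',\ a'\oplus x')$
6. $x'\leftarrow\lambda x'+(1-\lambda)a'$
7. $(e,o)\leftarrow\big(\min_{j\text{ even}}\varphi_{j/m},\ \min_{j\text{ odd}}\varphi_{j/m}\big)$, where $j\in\{0,\dots,m\}$
8. $(a,x,b)\leftarrow\big(\tfrac12e+\tfrac12a,\ \ \tfrac12o+\tfrac{1-\varepsilon}2a+\tfrac\varepsilon2b,\ \ \tfrac12e+\tfrac{1-2\varepsilon}2a+\varepsilon b\big)$
9. $(e,o,y)\leftarrow(a\oplus x,\ b\oplus x,\ a\oplus b)$
10. $b\leftarrow x\oplus y$
11. $(a,x)\leftarrow(\max\{e,o\},\ \max\{x,y\})$
12. $(a,x,b)\leftarrow(a\oplus a',\ x\oplus x',\ b\oplus b')$
---

Let $\Phi:\mathbb R^{10}\to\mathbb R^{10}$ be the map computed by the twelve lines. Each line, and hence $\Phi$, is positively homogeneous and nonexpansive in the maximum norm.

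A vector is *ordered* if $a\ge x\ge b$. Its *width* is $c=a-b$. Its *position* is the number $\theta\in[0,1]$ with $x=a-\theta c$, where any $\theta$ will do if $c=0$.

**Lemma 2 (Folding)** *Run Algorithm 1 on an ordered vector of width $c$ and position $\theta$. After Line 9,*
$$x-y=\varepsilon c\,\big(\tfrac12-\tau(m\theta)\big).$$
*The output is ordered, with width $\varepsilon c/8$ and position $\tau(2m\theta)$.*

*Proof.* Lines 1–6 leave $a,x,b$ unchanged and give $a'=x'=b'=z/2$. Put $d=\tau(m\theta)$. We claim that after Line 8 the vector is ordered with width $\varepsilon c$ and position $d$. This is trivial for $m=1$.

For $m\ge2$, substituting $x=a-\theta c$ and $b=a-c$ gives
$$\varphi_\xi=a+\tfrac c2\big((\xi-\theta)^2-\theta^2-1\big).$$
The even and odd integers in $\{0,\dots,m\}$ nearest to $m\theta$ are at distances $d$ and $1-d$, respectively. Hence Line 7 yields
$$e-o=\tfrac{c}{2m^2}\big(d^2-(1-d)^2\big)=\varepsilon c\,(2d-1).$$
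Line 8 assigns $\frac12(e+a)$, $\frac12(o+a-\varepsilon c)$ and $\frac12(e+a-2\varepsilon c)$ to $a$, $x$ and $b$. The new differences are $a-x=\varepsilon cd$ and $a-b=\varepsilon c$, which proves the claim.

After Line 9 we therefore have $x-y=\varepsilon c(\frac12-d)$ and $e-o=\varepsilon c/2$. Both $e\oplus o$ and $x\oplus y$ equal $\mu=(a+b+2x)/4$. Lines 10 and 11 then give
$$a=\mu+\tfrac{\varepsilon c}4,\qquad x=\mu+\tfrac{\varepsilon c}4\,|1-2d|,\qquad b=\mu .$$
The position is now $1-|1-2d|=\tau(2d)$, which is $\tau(2m\theta)$ by Eq. 3. Line 12 halves the width and keeps the position. □

### 4.2 The MDP

For an integer $\ell\ge1$, we define a reward-free MDP $H(\ell,m,\lambda)$. It has two traps, $\bot$ and $\bot'$, and two rings of states. The *line of* an index $i$ is the number in $\{1,\dots,12\}$ congruent to $i$ modulo 12.

**The Register States**

There is a state $(w,i)$ for every register $w$ and every $i\in\mathbb Z_{12\ell}$. We call $i$ its *layer*. A convex combination defines an action at this state: move to $(w',i-1)$ with probability equal to the coefficient of $w'$, where the constant 0 stands for $\bot$. The actions of $(w,i)$ are read from the line of $i$.

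- If the line does not assign to $w$, the only action moves to $(w,i-1)$.
- If it assigns a convex combination, that combination is the only action.
- If it assigns a minimum (Line 7), there is one action for each term.
- If it assigns $\max\{w',w''\}$ (Line 11), the only action is $w'\oplus w''$.

Register $z$ is never assigned, so the states $(z,i)$ form a deterministic cycle.

**The Clock States**

There is a state $v_i$, with a single action, for every $i\in\mathbb Z_{12(\ell+1)}$. If the line of $i$ is neither 1 nor 11, the action moves to $v_{i-1}$. Otherwise it moves to $v_{i-1}$ with probability $\frac12$ and *exits* with probability $\frac12$. The exit of $v_1$ leads to $(z,0)$. All other exits lead to $\bot'$.

**Size.** The MDP $H(\ell,m,\lambda)$ has $132\ell+14$ states, at most $m$ actions per state and at most three successors per action. For $m=1$ there are at most two successors, and all positive probabilities are $\frac12$ or 1.

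### 4.3 Mathematical Properties

We first show that no two states are almost as similar as Eq. 2 allows.

**Lemma 3 (Separation)** *Let $\eta=1/(4m^2)$. Any two distinct states $u,v$ of $H(\ell,m,\lambda)$ satisfy $s(u,v)\le\gamma(1-\eta(1-\gamma))$.*

*Proof.* All probabilities are multiples of $\eta$, so different distributions are at total variation distance at least $\eta$. By Lemma 1(c) and symmetry, it suffices to show that distinct states have different sets of distributions.

Only a trap itself moves to that trap with certainty, and only $v_i$ can move to $v_{i-1}$. An action in layer $i$ reaches layer $i-1$ and no other layer. Within a layer, the registers that the line leaves unchanged have distinct point masses. Every other register has an action that is not a point mass, and inspection of Algorithm 1 shows that no other register on that line has this action. □

Next we show how the parameter enters the registers. Define $\boldsymbol h\in\mathbb R^{10}$ by $\boldsymbol h(w)=s((w,0),(z,0))$.

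**Lemma 4 (Seed)** *The vector $\boldsymbol h$ is ordered, with width $\gamma^9(1-\gamma)/8>0$ and position $\lambda\gamma$.*

*Proof.* Let $\boldsymbol h_i(w)=s((w,i),(z,i))$. The state $(z,i)$ has one action and one successor, so every coupling involved is forced. Also $s(\bot,(z,i))=0$ by Lemma 1(b). By Lemma 1(a), we obtain $\boldsymbol h_i$ from $\boldsymbol h_{i-1}$ by executing the line of $i$ *with $\max$ replaced by $\oplus$*, multiplying by $\gamma$, and resetting $z$ to 1.

Follow this for $i=-11,\dots,0$. After Line 4,
$$(x',b',a')=\tfrac\gamma2\,(\gamma^2,\gamma,1).$$
Lines 5–12 do not read $z$, so their multiplications amount to a common factor $\gamma^8$, which we postpone. After Line 6,
$$a'-b'=\tfrac{\gamma(1-\gamma)}4,\qquad a'-x'=\lambda\gamma\cdot\tfrac{\gamma(1-\gamma)}4 .$$
With $\max$ replaced by $\oplus$, Lines 9–11 give the same value $(a+b+2x)/4$ to all of $a$, $x$ and $b$, whatever they held before. After Line 12, the differences $a-b$ and $a-x$ are therefore half of those displayed. Restoring $\gamma^8$ completes the proof. □

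Let $T=\ell(\ell+1)$. For $t\in\mathbb Z$, define $\boldsymbol f_t(w)=s((w,t),v_t)$, where each index is reduced modulo the length of its ring. The sequence $\boldsymbol f_t$ has period $12T$.

**Lemma 5 (Execution)** *If $t\equiv1\pmod{12T}$, then $\boldsymbol f_t=\frac\gamma2(\boldsymbol f_{t-1}+\boldsymbol h)$. Otherwise, $\boldsymbol f_t$ is obtained by executing the line of $t$ on $\boldsymbol f_{t-1}$ and multiplying by a factor. The factor is $\gamma/2$ for Lines 1 and 11, and $\gamma$ for the other lines.*

*Proof.* Clock states have one action, so Lemma 1(a) applies. Lemma 1(b) gives
$$s(\bot,v_i)=0,\qquad s((w,i),\bot')=0,\qquad s((w,i),(z,0))=0\ \text{ for } i\ne0 .$$
For the last equality, note that walks of equal length from different layers never reach the same layer, and that $(z,0)$ cannot reach $\bot$.

Outside Lines 1 and 11 the clock moves deterministically. Each action is then worth its convex combination of the entries of $\boldsymbol f_{t-1}$, and the minimum over actions is taken. This is the claim.

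On Line 11, the mass coupled with $\bot'$ contributes nothing. An unassigned register $w$ thus receives $\frac\gamma2\boldsymbol f_{t-1}(w)$. For the action $w'\oplus w''$, the mass $\frac12$ of $v_{t-1}$ may be split arbitrarily between the two successors. The best split gives $\frac\gamma2\max\{\boldsymbol f_{t-1}(w'),\boldsymbol f_{t-1}(w'')\}$.

On Line 1 the register state moves deterministically. Hence $\boldsymbol f_t(w)=\frac\gamma2\big(\boldsymbol f_{t-1}(w)+s((w,t-1),u)\big)$, where $u$ is the exit of $v_t$. The last term vanishes unless $t-1$ is divisible by both $12(\ell+1)$ and $12\ell$, that is, by $12T$. In that case it equals $\boldsymbol h(w)$. □

**Theorem 1 (Parity)** *Let $0\le k<T$, $t=12k+9$ and $R=\lambda m(2m)^k$. Suppose that $|R\gamma-j|\le\frac13$ for an integer $j$. Then, in $H(\ell,m,\lambda)$, the state $v_t$ is strictly closer to $(x,t)$ than to $(y,t)$ if $j$ is even, and strictly closer to $(y,t)$ than to $(x,t)$ if $j$ is odd.*

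*Proof.* Put $\kappa=\gamma^{12}/4$ and $\boldsymbol g=\boldsymbol f_0+\boldsymbol h$. By Lemma 5 and homogeneity, $\boldsymbol f_{12i}=\kappa^i\Phi^i(\boldsymbol g)$ for $1\le i\le T$. Since $\boldsymbol f_{12T}=\boldsymbol f_0$,

$$\boldsymbol g=\boldsymbol h+\kappa^T\Phi^T(\boldsymbol g).\tag{4}$$

As a function of $\boldsymbol g$, the right-hand side is a contraction of $\mathbb R^{10}$. By Lemmata 2 and 4, it maps the closed convex cone of ordered vectors into itself. Its unique fixed point $\boldsymbol g$ is therefore ordered. Let $c$ and $\theta$ be the width and position of $\boldsymbol g$.

By Lemma 2, the second term of Eq. 4 has width $\zeta c$, where
$$\zeta=(\kappa\varepsilon/8)^T\le(32m^2)^{-T}.$$
Thus $\boldsymbol h$ has width $(1-\zeta)c$, and in particular $c>0$. Taking the difference $a-x$ on both sides of Eq. 4 gives $\theta=(1-\zeta)\lambda\gamma+\zeta\theta'$ for some $\theta'\in[0,1]$. Hence $|\theta-\lambda\gamma|\le\zeta$, and

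$$\big|m(2m)^k\theta-j\big|\le\tfrac13+(2m)^T\zeta\le\tfrac13+\tfrac1{16}<\tfrac12.\tag{5}$$

By Lemma 2 and Eq. 3, $\Phi^k(\boldsymbol g)$ has positive width and position $\tau((2m)^k\theta)$. By Lemma 5, $\boldsymbol f_t$ is a positive multiple of the result of running Lines 1–9 on $\Phi^k(\boldsymbol g)$. So $\boldsymbol f_t(x)-\boldsymbol f_t(y)$ has the sign of $\frac12-\tau(m(2m)^k\theta)$. By Eq. 5, this is positive for even $j$ and negative for odd $j$. □

Six more states move this comparison to the top of the ranking.

**Theorem 2 (The Most Similar Pair)** *Let $L\ge1$, $n\ge152$, $\bar\gamma\in(0,1)$ and $\ell=\lfloor(n-20)/132\rfloor$. There are a reward-free $(n,L,3)$-MDP, two pairs of states $\pi_0,\pi_1$ and an integer $R\ge(L+1)^{\ell^2}$ with the following property. If $\gamma\le\bar\gamma$ and $|R\gamma-j|\le\frac13$ for an integer $j$, then $\pi_{j\bmod2}$ is the unique most similar pair. For $L=1$, every action has at most two successors.*

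*Proof.* Let $m$ be the largest power of two not exceeding $L$. Take $H(\ell,m,1)$, $k=T-1$ and $t=12k+9$. Since $2m\ge L+1$ and $T-1\ge\ell^2$, we have $R=m(2m)^{T-1}\ge(L+1)^{\ell^2}$. Write $u_0=(x,t)$ and $u_1=(y,t)$. Choose $0<q<\eta(1-\bar\gamma)$, with $\eta$ as in Lemma 3.

For each $i\in\{0,1\}$, add a *group* consisting of a trap $\top_i$ and two states $u_i^*,v_i^*$ with one action each. Both move to $\top_i$ with probability $1-q$. With probability $q$, the state $u_i^*$ moves to $u_i$ and the state $v_i^*$ moves to $v_t$. Let $\pi_i=\{u_i^*,v_i^*\}$.

Old states cannot reach new ones. Their mutual similarities are therefore unchanged, and each has $s=0$ with $\top_i$. It follows that
$$s(u_i^*,\top_i)=s(v_i^*,\top_i)=\gamma(1-q),\qquad s(u_i^*,v_i^*)=\gamma\big(1-q+q\,s(u_i,v_t)\big).$$

Every pair that does not lie inside one group has
$$s\le\gamma(1-\eta(1-\gamma))<\gamma(1-q).$$
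For two old states, the first inequality is Lemma 3. Otherwise it follows from Lemma 1(c), since one state puts mass at least $1-q\ge\eta$ on a trap to which the other cannot move.

Finally, for $i=j\bmod 2$, Thm. 1 gives $s(u_i,v_t)>s(u_{1-i},v_t)\ge0$. Hence $\pi_i$ has strictly the largest $s$. □

For $L=1$, Eq. 1 makes the distance of two distinct states an increasing function of the distance of their actions. The most similar pair of actions then alternates as well.

### 4.4 Bounding the Number of Changes

We now allow arbitrary rewards and absorbing states. Let
$$N=\tbinom n2,\qquad B=\big(L^2K^{2K-2}\big)^N .$$

**Lemma 6 (Sign Stability)** *Let $D=\delta_{\mathrm S}(\pi)-\delta_{\mathrm S}(\pi')$ for two pairs $\pi,\pi'$ in an $(n,L,K)$-MDP. There are at most $B$ polynomials in $(C_{\mathrm S},C_{\mathrm A})$, each of degree at most $2N$, with the following property. On any connected subset of $(0,1)^2$ where each of them has constant sign in $\{-,0,+\}$, so does $D$.*

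*Proof.* A *plan* selects, for every pair $\{u,v\}$ of distinct non-absorbing states, two actions $\alpha\in N_u$, $\beta\in N_v$ and a vertex of their polytope of couplings. The support of a vertex is contained in a spanning tree of the complete bipartite graph on the two successor sets, and this tree determines the vertex. There are at most $K^{2K-2}$ such trees, and hence at most $B$ plans.

Inserting the choices of a plan into Eq. 1 gives a linear system $\boldsymbol\delta=\boldsymbol d+\gamma\boldsymbol P\boldsymbol\delta$ in at most $N$ unknowns. Here $\boldsymbol P$ is a constant substochastic matrix, and the entries of $\boldsymbol d$ are polynomials of degree at most 2. By Cramer's rule, the plan yields a *candidate* for $D$. This is a polynomial of degree at most $2N$ divided by $\det(\boldsymbol I-\gamma\boldsymbol P)$, which has no zero in $(0,1)^2$. We take these numerators as our polynomials. At every parameter point, the extrema in Eq. 1 are attained by some plan, so $D$ equals some candidate there.

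On a set $U$ as in the statement, every candidate is either identically zero or nowhere zero. Consider a zero of $D$ in $U$. Near it, $D$ is small by continuity, while the finitely many nonzero candidates stay away from 0. So $D$ vanishes on a neighborhood in $U$. The zero set of $D$ is thus open and closed in $U$. Either it is all of $U$, or $D$ has no zero on $U$ and keeps its sign. □

**Theorem 3 (Bounds on the Number of Changes)**

*(a) In every $(n,L,K)$-MDP, the ranking changes at most $2N^3B$ times along any line segment in $(0,1)^2$.*

*(b) Fix $C_{\mathrm A}$ and a closed interval $J\subset(0,1)$ of length $|J|>0$. Let $n$, $L$ and $\ell$ be as in Thm. 2. In some reward-free $(n,L,3)$-MDP, with at most two successors per action if $L=1$, the most similar pair changes at least*
$$C_{\mathrm A}\,|J|\,(L+1)^{\ell^2}-2$$
*times as $C_{\mathrm S}$ crosses $J$. The same holds with $C_{\mathrm S}$ and $C_{\mathrm A}$ exchanged.*

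*Hence, for fixed $C_{\mathrm A}$, $J$ and $K\ge3$, the worst-case number of changes is $(L+1)^{\Theta(n^2)}$ as $n\to\infty$, uniformly in $L$. For $L=1$ and $K=2$ it is $2^{\Theta(n^2)}$.*

*Proof.* (a) Apply Lemma 6 to each of the at most $N^2/2$ comparisons, and restrict the polynomials to the segment. Those that do not vanish identically have at most $N^3B$ zeros in total. The ranking is constant on each interval left when these zeros are removed. The zeros and the intervals form at most $2N^3B+1$ pieces.

(b) Apply Thm. 2 with $\bar\gamma=C_{\mathrm A}$. The value $\gamma$ crosses an interval of length $C_{\mathrm A}|J|$, which contains at least $RC_{\mathrm A}|J|-1$ consecutive multiples of $1/R$. The most similar pair alternates along them. The argument uses only $\gamma$, so it is symmetric in the two parameters. □

The interval $J$ may lie arbitrarily close to 1. For fixed $C_{\mathrm A}$, the most similar pair can thus still be changing when $1-C_{\mathrm S}=(L+1)^{-\Omega(n^2)}$.

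## 5 Consequences

### 5.1 A Case Study

The largest grid in [Wang *et al.*, 2019] has 1,089 states and four actions. For $n=1089$ and $L=4$, the proof of Thm. 2 gives $\ell=8$, $T=72$, $m=4$ and $R=2^{215}$. With $C_{\mathrm A}=0.95$, the most similar pair of our MDP changes more than $2^{208}$ times over any interval of length 0.01 for $C_{\mathrm S}$. With a single action we get $R=2^{71}$ and more than $2^{64}$ changes. These counts concern our MDPs of that size, not the grids themselves.

### 5.2 Tuning from Examples

A *query* consists of an MDP and three distinct states $v,u,u'$. A parameter setting labels it 1 if $\delta_{\mathrm S}(v,u)<\delta_{\mathrm S}(v,u')$, and 0 otherwise. A set of queries is *shattered* if every labeling of it is produced by some setting. The VC dimension is the largest size of a shattered set.

**Theorem 4 (VC Dimension)** *Let $C_{\mathrm A}$, $J$, $n$, $L$ and $\ell$ be as in Thm. 3(b), and let $k_0=\lceil\log_2(3/(C_{\mathrm A}|J|))\rceil$.*

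*(a) The values $C_{\mathrm S}\in J$ shatter at least $\frac12\big(\ell^2\log_2(L+1)-k_0\big)$ queries on reward-free $(n,L,3)$-MDPs. For $L=1$, all these queries lie in the single MDP $H(\ell,1,1)$.*

*(b) On one set of $n$ states, even the class of all symmetric distance functions shatters fewer than $N$ queries.*

*(c) The settings $(C_{\mathrm S},C_{\mathrm A})\in(0,1)^2$ shatter at most $O\big(n^2(\log(L+1)+K\log K)\big)$ queries on $(n,L,K)$-MDPs.*

*Proof.* (a) Let $m$ be as in the proof of Thm. 2, and consider a power of two $1\le2^i\le(L+1)^{\ell^2}$. Take the least $k\ge0$ with $m(2m)^k\ge2^i$. Then $k<T$, and $\lambda=2^i/(m(2m)^k)$ is a power of two in $[1/m,1]$. Thm. 1 thus provides a query $Q_i$ with $R=2^i$. For $L=1$ we always have $m=\lambda=1$.

Use the queries with $i=k_0,k_0+2,k_0+4,\dots$, and prescribe their labels. We maintain a closed interval $I$ of values of $\gamma$ with $2^i|I|\ge\frac83$, starting from $I=C_{\mathrm A}J$. The scaled interval $2^iI$ contains $[j-\frac13,j+\frac13]$ for some even $j$ and for some odd $j$. Choose the parity that gives $Q_i$ its label, and shrink $I$ to the corresponding subinterval. Then $2^{i+2}|I|=\frac83$, so we can continue. Any point of the final interval produces all the labels.

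(b) View a query as an edge directed from $\{v,u\}$ to $\{v,u'\}$ in a multigraph on the $N$ pairs. Any $N$ edges contain an undirected cycle. Traverse it so that at least one edge points forward. Label the forward edges 1 and the backward edges 0. The distance would then never decrease around the cycle and would increase at least once, which is impossible.

(c) We use the following bound of [Pollack and Roy, 1993]. For $k$ polynomials of degree at most $d$ on $\mathbb R^2$, the sets on which their sign vector is constant have $O((kd)^2)$ connected components in total. Given $\nu$ shattered queries, apply this to their at most $\nu B$ polynomials from Lemma 6 and to the four linear polynomials bounding the unit square. The labeling is constant on each component inside the square. Hence $2^\nu=O((\nu BN)^2)$, which gives $\nu=O(\log(BN))$. □

Learning a class of VC dimension $\nu\ge2$ to error $\xi\le\frac18$, with confidence $0.99$, takes at least $(\nu-1)/(32\xi)$ examples for the worst distribution and target [Ehrenfeucht *et al.*, 1989]. So on $H(\ell,1,1)$, predicting comparisons takes $\Omega(n^2/\xi)$ examples in the worst case, even when the MDP and $C_{\mathrm A}$ are known and only $C_{\mathrm S}$ is not.

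### 5.3 Limits of the Effect

**Theorem 5 (Stable Cases)**

*(a) In a reward-free MDP with one successor per action, the ranking does not depend on the parameters.*

*(b) On a graph with $n$ nodes, the SimRank ranking changes at most $2N^3=O(n^6)$ times as its decay factor crosses $(0,1)$.*

*(c) In any MDP, with $C_{\mathrm A}$ fixed and $\mu>0$, a difference of two state distances passes between the ranges $[\mu,1]$ and $[-1,-\mu]$ at most $1/\mu$ times as $C_{\mathrm S}$ crosses $(0,1)$.*

*Proof.* (a) Iterate Eq. 2, starting from the indicator of $u=v$. Only minima, maxima and multiplications by $\gamma$ occur. Every entry of every iterate is therefore $\gamma^k$, with $k\in\{0,1,\dots,\infty\}$ independent of $\gamma$. The iterates are nondecreasing, so the exponents eventually become constant. They determine the ranking.

(b) SimRank solves one linear system of the form used in Lemma 6, with its decay factor in place of $\gamma$. The proof of Thm. 3(a) applies with $B=1$.

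(c) The right-hand side of Eq. 1 is nondecreasing in $\delta_{\mathrm S}$. It is nonincreasing in $C_{\mathrm S}$, because $\delta_{\mathrm A}\le1$. Each distance is thus a nonincreasing function of $C_{\mathrm S}$ with values in $[0,1]$. A difference of two has total variation at most 2, and each passage uses at least $2\mu$. □

By (a), two successors are the fewest possible in a reward-free example. By (c), exponentially many reversals of a comparison force most of their margins to be exponentially small. Our lower bounds therefore concern exact rankings. They do not apply to a search that accepts any pair within a fixed additive tolerance.

## 6 Conclusion and Future Work

In this paper, we counted the rank changes of the structural similarity. With at most $K$ successors per action, for fixed $K\ge3$, their worst-case number is $(L+1)^{\Theta(n^2)}$, and this order is attained by the most similar pair alone. The same construction determines the VC dimension of tuning the parameters. Three questions remain open. For unbounded $K$, our upper bound has a term $n^2K\log K$ in the exponent that the construction does not match. For $K=2$, we have not determined the dependence on $L$. It would also be useful to know whether natural families of MDPs, such as grids, admit only polynomially many changes.
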